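# An Elastic ε-Constraint Method for Multiobjective Spanning Trees That Is Solvable in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ε-constraint problem is NP-hard for spanning trees, and it stays NP-hard when the constraints are made elastic by linear penalties. We show that a convex piecewise linear penalty derived from the instance behaves differently. We minimize $p$ linear objectives with nonnegative integer coefficients over the spanning trees of a graph with $n$ edges. Our scalarization is feasible whenever the bounds $\varepsilon$ can be met. Its optimal solutions are properly efficient and exceed the bounds by a factor of at most $1+\delta$. For all fixed $p$ and $\delta$, a deterministic algorithm solves it exactly in time $n^{O(\log^8 n)}$ times a polynomial in the input length. Within the same bound one obtains a $(1+\delta)$-approximation of the whole nondominated set that consists of efficient trees only. For strongly base orderable matroids the exponent is $O(\log n)$.

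**Keywords:** Multiobjective combinatorial optimization, scalarization, elastic constraints, properly efficient solution, spanning tree.

## 1 Introduction

### 1.1 Basics

A multiobjective combinatorial program asks for subsets of a finite ground set that are good with respect to several conflicting costs. Let $E$ have $n\ge2$ elements, let $X$ be the set of bases of a matroid on $E$, and let $f:E\to\mathbb Z^p$ be nonnegative. We identify a set with its incidence vector, extend $f$ linearly to $\mathbb R^E$, and consider

$$\min\ (f_1(B),\dots,f_p(B))\quad\text{subject to } B\in X. \tag{MOP}$$

Our results concern two classes of feasible sets.

- **(T)** $X$ is the set of spanning trees of a connected multigraph.
- **(O)** The matroid is given by an independence oracle and is *strongly base orderable*. That is, for all $B,G\in X$ there is a bijection $\psi:B\setminus G\to G\setminus B$ with $(B\setminus A)\cup\psi(A)\in X$ for all $A\subseteq B\setminus G$. Uniform, partition and transversal matroids are examples.

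We write $y\leqq y'$ for the componentwise order.

**Definition 1** *A solution $B\in X$ is* efficient *if no $B'\in X$ satisfies $f(B')\leqq f(B)$ and $f(B')\ne f(B)$. It is* supported *if it minimizes a weighted sum of the objectives with positive weights. A set $X'\subseteq X$ is an* $\alpha$-approximation set *if for every $B\in X$ there is $B'\in X'$ with $f(B')\leqq\alpha f(B)$.*

Since $X$ is finite, every efficient solution is properly efficient in the sense of Geoffrion (1968).

### 1.2 Hard and Elastic ε-Constraints

The ε-constraint method minimizes one objective $f_k$ subject to $f_i(B)\le\varepsilon_i$ for $i\ne k$. Following the computational work of Ehrgott and Ryan (2002), Ehrgott and Ruzika (2004) reward slack in these constraints and penalize surplus. After elimination of the auxiliary variables, their improved method is

$$\min_{B\in X}\ f_k(B)+\sum_{i\ne k}\max\{\lambda_i(f_i(B)-\varepsilon_i),\ \mu_i(f_i(B)-\varepsilon_i)\}, \tag{1}$$

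where $0\le\lambda_i\le\mu_i$. They prove that positive weights yield efficient solutions. They also argue that elasticity reduces the computational effort. Ehrgott (2006) discusses the general conflict behind this proposal: a scalarization should return only efficient solutions, reach unsupported ones, and be easy to solve.

### 1.3 Criticism

In the worst case, linear penalties do not resolve this conflict. The first claim below is due to Aggarwal *et al.* (1982), and the usual reduction gives both.

**Proposition 1** *For spanning trees and $p=2$, the ε-constraint problem is NP-hard. So is (1) with $k=2$, for any fixed rationals $0\le\lambda_1<\mu_1$.*

**Proof:**
Let $a_1,\dots,a_m,b$ be a subset sum instance. Choose positive integers $r,s$ with $\lambda_1<r/s<\mu_1$. Take a path of length $m$ and replace its $i$th edge by parallel edges with costs $(sa_i,0)$ and $(0,ra_i)$. The objective vectors are $(s\sigma,\,r\sum_i a_i-r\sigma)$, where $\sigma$ is a subset sum. Put $\varepsilon_1=sb$.

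The ε-constraint problem maximizes $\sigma\le b$. The objective of (1) decreases strictly for $\sigma\le b$ and increases strictly for $\sigma\ge b$. Hence both problems find $\sigma=b$ if it is attainable. □

The known tractable methods each give up one requirement. Supported solutions are efficient, but in general they guarantee only the approximation factor $p$ (Glaßer *et al.*, 2010; Bazgan *et al.*, 2022).

For fixed $p$, the factor $1+\delta$ is achieved for spanning trees by Papadimitriou and Yannakakis (2000). One can even avoid any loss in one objective (Ravi and Goemans, 1996; Grandoni *et al.*, 2014; Herzel *et al.*, 2021). These algorithms do not guarantee efficiency. Indeed, a smallest approximation set may consist entirely of dominated solutions (Bazgan *et al.*, 2024). Replacing such a solution by an efficient one that dominates it is again a problem with hard constraints.

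We show that for classes (T) and (O), and any fixed $p$ and $\delta$, exact efficiency and the factor $1+\delta$ can be achieved together in quasi-polynomial time. To our knowledge, no published algorithm for spanning trees does this with any factor below $p$.

We modify the elastic constraints in two ways. In Section 2 the slack ranges over a scaled copy of the convex hull of the objective vectors. In Section 3 we construct a small zonotope that is added to this copy. Section 4 contains an exchange theorem for spanning trees. Section 5 combines these ingredients: if an optimal tree is far from the fractional solution that describes its slack, then part of the difference can be transferred to the slack at no cost.

## 2 Modification of the Slack Variables

Let $\varepsilon,\lambda\in\mathbb Q^p$ be positive, let $\delta\in(0,1]$ be rational, and put $\theta=\delta/2$. We bound all $p$ objectives. For a polytope $S\subset\mathbb R^p$ consider

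$$\begin{aligned}\min\ &\lambda^T(f(B)+s)\\ \text{subject to }\ &f(B)+s\leqq(1+\theta)\varepsilon\\ &B\in X,\quad s\in S.\end{aligned}\tag{$P_S$}$$

Eliminating $s$ gives the objective $\lambda^Tf(B)+\Pi(f(B)-\varepsilon)$, where

$$\Pi(d)=\min\{\lambda^Ts:\ s\in S,\ d+s\leqq\theta\varepsilon\}$$

and $\min\emptyset=\infty$. Like the penalty in (1), $\Pi$ is convex, nondecreasing and piecewise linear on its domain.

**Proposition 2** *Suppose that $s\geqq-\theta\varepsilon$ for all $s\in S$, and that $\theta f(B)\in S$ for all $B\in X$ with $f(B)\leqq\varepsilon$.*

1. *If some $B\in X$ satisfies $f(B)\leqq\varepsilon$, then $P_S$ is feasible.*
2. *Every feasible $(B,s)$ satisfies $f(B)\leqq(1+\delta)\varepsilon$.*
3. *If $(B,s)$ is optimal, then $B$ is properly efficient.*

**Proof:**
For the first claim take $s=\theta f(B)$. The second follows from $s\geqq-\theta\varepsilon$. For the third, if $B'$ dominated $B$, then $(B',s)$ would be feasible with a smaller objective value. □

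The last argument is standard; see Wendell and Lee (1977) and Theorem 3 of Ehrgott and Ruzika (2004). It leaves us free to choose $S$ for computational purposes.

Let $X_\varepsilon$ consist of the bases all of whose elements $e$ satisfy $f(e)\leqq2\varepsilon$. The greedy algorithm decides whether $X_\varepsilon$ is empty. If it is, no solution meets the bounds, so we assume that it is not. Put $P=\operatorname{conv}X_\varepsilon$. This is the base polytope of a restriction of the matroid.

The first summand of $S$ will be $\theta f(P)$. This choice is suggested by the Shapley–Folkman theorem (Starr, 1969), according to which Minkowski addition has a convexifying effect.

## 3 Modification to Absorb Rounding Errors

We shall replace a sum of whole vectors by a combination with small fractional coefficients. This leaves a residual, which must be absorbed exactly because efficiency tolerates no error.

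Let $V\subset[-4,4]^q$ be a finite nonempty set of rational vectors and let $\gamma\in(0,1]$. Define

$$r=\left\lceil\frac{4(q+1)}{\gamma}\right\rceil,\qquad M=(|V|+q)^{rq+1},\qquad \rho=\frac{\theta}{2M},$$

$$h=\left\lceil q\log_2\frac{4q}{\rho}\right\rceil,\qquad t=(q+1)rh. \tag{2}$$

We call the $q$ unit vectors, multiplied by $\rho$, *auxiliary* vectors. A *frame* is a nonsingular $q\times q$ matrix whose columns are taken from the disjoint union of $V$ and the auxiliary vectors.

For a frame $A$ and $v\in\mathbb R^q$, expand $v$ in the columns of $A$. Let $\pi_A(v)$ be the part contributed by the auxiliary columns. The map $\pi_A$ is linear.

Let $\Gamma$ consist of those vectors

$$\frac1r\sum_{j=1}^r\pi_{A_j}(v),\qquad v\in V,\quad A_1,\dots,A_r\text{ frames},$$

whose maximum norm is at most $2\rho$. Define the zonotope

$$Z=\Big\{\sum_{g\in\Gamma}\zeta_g\,g:\ -1\le\zeta_g\le1\Big\}.$$

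Since $|\Gamma|\le M$, we have $0\in Z\subseteq[-\theta,\theta]^q$.

The next lemma plays the role of the logarithmic support bound of Eisenbrand and Shmonin (2006). Its proof uses bases of maximum determinant, also known as barycentric spanners (Awerbuch and Kleinberg, 2008).

**Lemma 1** *For all $v_1,\dots,v_t\in V$ and $u\in Z$ there are a nonempty set $I\subseteq\{1,\dots,t\}$ and $\kappa\in[0,\gamma]^t$ such that*

$$u+\sum_{i\in I}v_i-\sum_{i=1}^t\kappa_iv_i\in Z.$$

**Proof:**
*Step 1: Selection.* We perform $rh$ rounds. In each round we choose a frame of maximum absolute determinant from the auxiliary vectors and the vectors $v_i$ whose indices remain. We then remove the indices used in this frame, together with one further index. A round removes between $1$ and $q+1$ indices, so all rounds can be carried out.

The absolute determinants are nonincreasing and lie between $\rho^q$ and $(4q)^q$. Divide the rounds into $h$ consecutive blocks of length $r$. By the choice of $h$, in some block the first absolute determinant is at most twice the last. Let $A_1,\dots,A_r$ be the frames of this block and $L_1,\dots,L_r$ the sets of removed indices. Put $L=\bigcup_jL_j$, so that $|L|\ge r$.

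All columns of these frames and all $v_i$ with $i\in L$ were available at the start of the block. Cramer's rule therefore gives

$$\|A_j^{-1}v_i\|_\infty\le2\qquad(i\in L,\ j=1,\dots,r). \tag{3}$$

With $\pi=\frac1r\sum_j\pi_{A_j}$, it follows that $\pi(v_i)\in\Gamma$ for all $i\in L$.

*Step 2: Rounding.* Let $z$ be a vertex of the nonempty polytope

$$\Big\{z\in[0,1]^L:\ \sum_{i\in L}z_iv_i=\frac\gamma2\sum_{i\in L}v_i,\quad \sum_{i\in L}z_i=\frac\gamma2|L|\Big\}.$$

It has at most $q+1$ fractional entries. Since $\gamma|L|/2\ge2(q+1)$, some entry equals $1$.

Write $u=\sum_g\zeta_gg$ with $|\zeta_g|\le1$, and treat the fractional entries one at a time. For entry $i$ let $g=\pi(v_i)$. If the current value of $\zeta_g$ is at most $0$, round $z_i$ up. Otherwise round it down. Add the change $d_i\in(-1,1)$ to $\zeta_g$, which then remains in $[-1,1]$.

Let $I\neq\emptyset$ be the support of the rounded vector. Then

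$$d:=\sum_{i\in I}v_i-\frac\gamma2\sum_{i\in L}v_i=\sum_{i\text{ fractional}}d_iv_i\qquad\text{and}\qquad u+\pi(d)\in Z.$$

*Step 3: Distribution of the error.* By (3), expanding $d$ in the frame $A_j$ gives

$$d=\sum_{i\in L_j}y_iv_i+\pi_{A_j}(d),\qquad |y_i|\le2(q+1),$$

where $y_i=0$ for the further index in $L_j$. Averaging over $j$ yields $d=\frac1r\sum_{i\in L}y_iv_i+\pi(d)$.

Set $\kappa_i=\gamma/2+y_i/r$ for $i\in L$ and $\kappa_i=0$ otherwise. The choice of $r$ ensures $0\le\kappa_i\le\gamma$. Finally, $\sum_{i\in I}v_i-\sum_i\kappa_iv_i=\pi(d)$. □

## 4 Simultaneous Exchanges

To apply Lemma 1 we need many exchanges that can be undone in one basis and carried out fractionally in another. Simultaneous exchanges in a single basis have been studied by Hörsch *et al.* (2024). We write $\chi^e$ for the unit vector of $e\in E$.

**Definition 2** *Let $B,G\in X$. An* exchange system of size $\ell$ *consists of vectors $\xi_1,\dots,\xi_{2\ell}\in\{0,\pm1\}^E$ with pairwise disjoint supports. Each is a sum of one or two vectors $\chi^b-\chi^g$ with $b\in B\setminus G$ and $g\in G\setminus B$. We require the following.*

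- **(E1)** *For all $\sigma\in[0,\frac12]^{2\ell}$, the point $G+\sum_i\sigma_i\xi_i$ is a convex combination of bases contained in $B\cup G$.*
- **(E2)** *The vector $B-\sum_{i\in I}\xi_i$ is a basis whenever $I$ meets both halves $\{1,\dots,\ell\}$ and $\{\ell+1,\dots,2\ell\}$.*

**Lemma 2** *In class (O), an exchange system of size $\ell$ exists if $|B\setminus G|\ge2\ell$.*

**Proof:**
Take $2\ell$ of the vectors $\chi^b-\chi^{\psi(b)}$. Condition (E2) is immediate. Applying the definition of $\psi$ to complementary subsets shows that adding any selection of these vectors to $G$ also gives a basis. Convexity yields (E1). □

Graphic matroids need not be strongly base orderable. We replace that property by an analysis of the edges at vertices of small degree.

We use the following standard fact (Schrijver, 2003, Theorem 39.13). Let $T$ be a spanning tree. Let $a_1,\dots,a_k$ be distinct edges outside $T$, and let $b_1,\dots,b_k$ be distinct edges of $T$, with $b_i$ on the $T$-path joining the ends of $a_i$. Suppose that the relation "$b_j$ lies on the path of $a_i$", for $i\ne j$, has no directed cycle. Then replacing all $b_i$ by all $a_i$ gives a spanning tree. We call this the *acyclicity criterion*.

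A swap in $T$ is *local at the vertex $u$* if it inserts a nontree edge $ux$ and deletes the first edge of the $T$-path from $u$ to $x$.

**Lemma 3** *Let one local swap in $T$ be given at each of a set of pairwise nonadjacent vertices. These swaps can be divided into three classes such that any selection from one class, performed simultaneously, gives a spanning tree.*

**Proof:**
Root $T$. The first class contains the swaps in which $x$ is a descendant of $u$. The path of such a swap can contain the edge deleted at another vertex $u'$ only if $u'$ is a proper descendant of $u$. Thus the acyclicity criterion applies.

Every other swap replaces the parent of $u$ by a vertex $x$ that is not a descendant of $u$. Take a preorder of $T$, and the preorder obtained by reversing the order of the children at every vertex. In at least one of them $x$ precedes $u$. This defines the other two classes. After any swaps from one such class, every vertex except the root still has a parent that precedes it. Hence the result is a tree. □

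**Theorem 1** *In class (T), an exchange system of size $\ell$ exists if $|B\setminus G|\ge216(2\ell+2)^8$.*

**Proof:**
Let $m=|B\setminus G|$. Contract $B\cap G$ and delete all edges outside $B\cup G$. The resulting graph has $m+1$ vertices and is the disjoint union of two spanning trees, again called $B$ and $G$.

Every degree is at least $2$ and the degrees sum to $4m$. Hence at least $m/2$ vertices have degree at most $5$. Choose at least $m/12$ of them that are pairwise nonadjacent.

At a chosen vertex $u$, define a map $\varphi$ on the incident edges. It sends an edge $ux$ of either tree to the first edge of the path from $u$ to $x$ in the other tree. This map has a cycle, whose length is even and therefore $2$ or $4$. The same length occurs at $m/24$ or more of the chosen vertices.

*Case 1: Length 2.* At $u$ we have $b\in B$ and $g\in G$ with $\varphi(g)=b$ and $\varphi(b)=g$. Put $\xi_u=\chi^b-\chi^g$. Both $B-\xi_u$ and $G+\xi_u$ arise from local swaps. Apply Lemma 3 to each tree. This leaves at least $m/216$ vertices at which every selection of swaps is feasible in both trees. Any $2\ell$ of them give an exchange system.

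*Case 2: Length 4.* At $u$ we have distinct edges $b_1,b_2\in B$ and $g_1,g_2\in G$ with

$$\varphi(g_1)=b_1,\quad\varphi(b_1)=g_2,\quad\varphi(g_2)=b_2,\quad\varphi(b_2)=g_1.$$

Root $B$. If one of $b_1,b_2$ joins $u$ to its parent, choose the labels so that it is $b_1$. Put

$$\xi_u^1=\chi^{b_1}-\chi^{g_2},\qquad\xi_u^2=\chi^{b_2}-\chi^{g_1}.$$

Both vectors describe local swaps in $G$. Two applications of Lemma 3 leave a set $W$ of at least $(2\ell+2)^8$ vertices such that $G+\sum_{u\in I}\xi_u^j$ is a tree for all $I\subseteq W$ and $j=1,2$. By taking convex combinations and then a midpoint, we see that (E1) holds if we select one of $\xi_u^1$, $\xi_u^2$ and $\xi_u^1+\xi_u^2$ at each of $2\ell$ vertices of $W$. It remains to secure (E2).

Let $Q_j(u)$ be the $B$-path from $u$ to the other end of $g_j$. It starts with $b_j$ and avoids $b_{3-j}$. For $u'\ne u$, write $u\to u'$ if $u'$ lies on $Q_1(u)$ or $Q_2(u)$.

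Suppose that $\to$ is acyclic on some $2\ell$ vertices of $W$. The acyclicity criterion, applied to the pairs $(g_j,b_j)$, then shows that the vectors $\xi_u^1+\xi_u^2$ satisfy (E2). We may therefore assume that no such vertices exist.

By Dilworth's theorem, $W$ contains a chain or an antichain of size $(2\ell+2)^4$ in the ancestor order of $B$. In an antichain, $u\to u'$ means that $Q_1(u)$ ends in the subtree rooted at $u'$. Thus every outdegree is at most $1$. Deleting one vertex from each directed cycle leaves an acyclic set of at least half the size, contrary to our assumption.

Hence there is a chain $u_1,u_2,\dots$ of that size, numbered away from the root. Let $a(i)\le i$ and $d(i)\ge i$ be the smallest and largest indices of chain vertices on $Q_1(u_i)\cup Q_2(u_i)$.

Among $k^2$ intervals, either $k$ are pairwise disjoint or $k$ have a common point. Apply this first to the intervals $[i,d(i)]$, and then to the intervals $[a(i),i]$ of the indices retained. On a family of disjoint intervals all arrows point in the same direction along the chain, so that alternative is excluded both times. We obtain indices $a^*,d^*$ and $2\ell+2$ indices $i$ with

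$$a(i)\le a^*\le i\le d^*\le d(i).$$

Keep $2\ell$ of them that differ from $a^*$ and $d^*$.

Call the $B$-path from $u_{a^*}$ to $u_{d^*}$ the *spine*. At every retained vertex, $Q_1$ follows the spine upwards through $u_{a^*}$, and $Q_2$ follows it downwards through $u_{d^*}$. In particular, $b_1$ is the spine edge above the vertex and $b_2$ is the spine edge below it. Select $\xi_u^1$ at the upper $\ell$ vertices and $\xi_u^2$ at the lower $\ell$ vertices.

Let $I_1$ and $I_2$ be nonempty sets of upper and lower vertices, respectively. Delete the edge above each vertex of $I_1$ and the edge below each vertex of $I_2$. The tree $B$ splits into a top component containing $u_{a^*}$, a bottom component containing $u_{d^*}$, and intermediate components. Each intermediate component contains a vertex of $I_1\cup I_2$, and one of them contains a vertex of each set.

The inserted edges join every vertex of $I_1$ to the bottom component and every vertex of $I_2$ to the top component. The result is connected and has $m$ edges, so it is a spanning tree. This proves (E2). □

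## 5 The Elastic ε-Constraint Method

We now combine the two modifications. There may be exponentially many supported bases, so we first introduce a cost that breaks ties. Let $U\ge1$ be an integer bounding all coefficients $f_i(e)$, chosen as small as possible. Put $K=(p+1)!\,U^p$, number the elements $e_1,\dots,e_n$, and set $c(e_j)=(K+2)^{-j}$.

Let $\mathcal G$ be the set of bases that are the unique minimizer of $c+w^Tf$ over $X_\varepsilon$ for some $w\in\mathbb R^p$. The next lemma adapts arguments of Onn (2003) and Grandoni *et al.* (2014).

**Lemma 4** *The set $\mathcal G$ can be listed in time $n^{O(p)}$ times a polynomial in the input length. Suppose that $x$ minimizes $c$ over $\{x'\in P:f(x')=f(x)\}$. Then $x$ is a convex combination of at most $p+1$ members of $\mathcal G$, which agree outside a set of at most $2p$ elements.*

**Proof:**
The equations $c(e)+w^Tf(e)=c(e')+w^Tf(e')$ define at most $n^2$ hyperplanes in $\mathbb R^p$. Their arrangement has $n^{O(p)}$ open cells, which can be listed by linear programming. The order of the elements is constant in each cell. Running the greedy algorithm once per cell therefore produces $\mathcal G$.

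By linear programming duality, $x$ lies in the face $F$ of $P$ on which $c+w^Tf$ is minimal, for some $w$. Edges of a base polytope are parallel to vectors $\chi^e-\chi^{e'}$. Hence the direction space of $F$ has a basis of such vectors.

Suppose that their images under $f$ are linearly dependent. Apply Cramer's rule to a minimal dependent subset. This gives a nonzero integer vector $z$ in the direction space with $f(z)=0$ and $\|z\|_\infty\le K$. Since $c+w^Tf$ is constant on $F$, we get $c(z)=0$. However, the first nonzero term of $\sum_jz_{e_j}(K+2)^{-j}$ exceeds all later terms together in absolute value. This is a contradiction.

Thus $f$ is injective on $F$ and $\dim F\le p$. At most $2p$ coordinates vary on $F$, and $x$ is a convex combination of at most $p+1$ of its vertices. Each vertex of $F$ maps to a vertex of $f(F)$. A small change of $w$ makes it the unique minimizer, so it belongs to $\mathcal G$. □

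In particular, $f(P)=\operatorname{conv}f(\mathcal G)$.

Put $q=p+1$. For elements with $f(e)\leqq2\varepsilon$ define

$$\hat f(e)=\big(f_1(e)/\varepsilon_1,\dots,f_p(e)/\varepsilon_p,\ c(e)\big)\in[0,2]^q.$$

Let $V$ be the set of all sums of two differences $\hat f(e)-\hat f(e')$, where $e=e'$ is allowed. Then $|V|\le n^4$. Construct $Z$ as in Section 3 with $\gamma=\theta/(2q)$, and set

$$S=\theta f(P)+\{(\varepsilon_1u_1,\dots,\varepsilon_pu_p):u\in Z\}. \tag{4}$$

We denote the resulting problem $P_S$ by $P^{el}_\varepsilon$. Proposition 2 applies to it. Its second part shows that every feasible $B$ lies in $X_\varepsilon$. For fixed $p$ and $\delta$, the description of $S$ by $\mathcal G$ and $\Gamma$ has polynomial size.

In (2) we have $r=O(p^2/\delta)$ and $h=O(p^4\delta^{-1}\log(n+p))$. Consequently

$$t=O(\Lambda),\qquad\text{where }\Lambda=p^7\delta^{-2}\log(n+p).$$

Put $m_0=216(2t+4p+2)^8$ in class (T) and $m_0=2t+4p$ in class (O).

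**Theorem 2** *In classes (T) and (O), if $P^{el}_\varepsilon$ is feasible, then it has an optimal solution $(B,s)$ with $|B\setminus G|<m_0$ for some $G\in\mathcal G$.*

**Proof:**
Describe solutions by triples $(B,x,u)\in X_\varepsilon\times P\times Z$, and let

$$\hat y=\hat f(B)+\theta\hat f(x)+u.$$

Feasibility and the objective value depend only on the first $p$ coordinates of $\hat y$. Among the optimal triples, consider those with the smallest $\hat y_q$. Among these choose one that maximizes $x(B)=\sum_{e\in B}x_e$. Such a triple exists by compactness.

By the minimality of $\hat y_q$, Lemma 4 applies to $x$. Some $G\in\mathcal G$ therefore has weight $\nu\ge1/q$ in a convex combination representing $x$. Moreover, $x$ agrees with $G$ outside a set $D$ with $|D|\le2p$.

Assume that $|B\setminus G|\ge m_0$. Lemma 2 or Theorem 1 provides an exchange system of size $t+2p$. At most $2p$ of its vectors meet $D$. Discarding these, and further vectors if necessary, leaves an exchange system $\xi_1,\dots,\xi_{2t}$ of size $t$ that avoids $D$. Let $v_i=\hat f(\xi_i)\in V$.

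Apply Lemma 1 to the first half of these vectors and the point $u$. Then apply it to the second half and the resulting point of $Z$. We obtain a set $I$ meeting both halves and $\kappa\in[0,\gamma]^{2t}$ with

$$u'=u+\sum_{i\in I}v_i-\sum_i\kappa_iv_i\in Z.$$

Define

$$B'=B-\sum_{i\in I}\xi_i,\qquad x'=x+\frac1\theta\sum_i\kappa_i\xi_i.$$

By (E2), $B'$ is a basis. It is contained in $B\cup G$, so $B'\in X_\varepsilon$. The point $x'$ arises from the convex combination for $x$ when $G$ is replaced by $G+\sum_i\frac{\kappa_i}{\theta\nu}\xi_i$. Since $\kappa_i/(\theta\nu)\le\gamma q/\theta=1/2$, condition (E1) gives $x'\in P$.

The three changes cancel:

$$\hat f(B')+\theta\hat f(x')+u'=\hat y.$$

Thus $(B',x',u')$ is optimal and has the same last coordinate $\hat y_q$.

Finally we compare $x'(B')$ with $x(B)$. Nothing changes outside the supports of the $\xi_i$. These supports contribute $0$ to $x(B)$, because their elements in $B$ lie outside $G\cup D$. Their contribution to $x'(B')$ is positive. Indeed, for $i\in I$ the basis $B'$ contains an element $g\in G$ from the support of $\xi_i$, and $x'_g=1-\kappa_i/\theta>0$. Hence $x'(B')>x(B)$, contrary to the choice of the triple. □

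The distance $m_0$ does not depend on the size of the objective coefficients. This gives the main result.

**Theorem 3** *Let $f$ be nonnegative and integral, let $\varepsilon,\lambda$ be positive rational vectors, and let $\delta\in(0,1]$ be rational. A deterministic algorithm solves $P^{el}_\varepsilon$ exactly in time*

$$(n+p)^{O(\Lambda^8)}\ \text{ in class (T)},\qquad(n+p)^{O(\Lambda)}\ \text{ in class (O)},$$

*times a polynomial in the input length. In particular, it either returns a properly efficient $B$ with $f(B)\leqq(1+\delta)\varepsilon$, or correctly reports that no $B\in X$ satisfies $f(B)\leqq\varepsilon$.*

**Proof:**
List $\mathcal G$ and $\Gamma$. The latter requires examining $(n+p)^{O(p^3/\delta)}$ vectors, whose encoding lengths are polynomial in the input length and $1/\delta$.

For each $G\in\mathcal G$, list the at most $(n+1)^{2m_0}$ bases $B$ with $|B\setminus G|<m_0$. For each such $B$, compute $\Pi(f(B)-\varepsilon)$. By (4) and $f(P)=\operatorname{conv}f(\mathcal G)$, this is an explicit linear program with $|\mathcal G|+|\Gamma|$ variables.

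By Theorem 2, the best feasible candidate is optimal. If no candidate is feasible, neither is $P^{el}_\varepsilon$. Proposition 2 gives the remaining claims. □

The running time stays quasi-polynomial when $p$ and $1/\delta$ grow polylogarithmically with $n$. Varying $\varepsilon$ covers the whole nondominated set.

**Theorem 4** *Let $f$ be nonnegative and integral, and fix $p$ and a rational $\delta\in(0,1]$. A $(1+\delta)$-approximation set of polynomial cardinality, all of whose members are properly efficient, can be computed deterministically. The time is $n^{O(\log^8n)}$ in class (T) and $n^{O(\log n)}$ in class (O), times a polynomial in the input length.*

**Proof:**
Let $\delta'=\delta/3$. Let every $\varepsilon_i$ range over $1/4$ and the numbers $(1+\delta')^j$ with $0\le j\le\lceil\log_{1+\delta'}(nU)\rceil$. Apply Theorem 3 with accuracy $\delta'$ to each of these polynomially many vectors, and collect the solutions.

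For $B^*\in X$, take the smallest grid vector $\varepsilon\geqq f(B^*)$. The algorithm returns some $B$ with $f(B)\leqq(1+\delta')\varepsilon$. If $f_i(B^*)=0$, then $f_i(B)<1$ and hence $f_i(B)=0$. Otherwise

$$f_i(B)\le(1+\delta')^2f_i(B^*)\le(1+\delta)f_i(B^*).\qquad\square$$

An easy weighted sum problem does not suffice for such a result, as the following example shows.

**Example 1** *Fix $1\le\alpha<2$. Given a graph $H$ with $k$ vertices, add isolated vertices until their total number $N$ is even and at least $(2k+4)/(2-\alpha)$. Let $\bar H$ be the complement of the enlarged graph. For a vertex set $W$ put*

$$f_1(W)=|W|,\qquad f_2(W)=N^3(N-|W|)+\operatorname{cut}_{\bar H}(W).$$

*After a source and a sink are added, both objectives are cut capacities. Every weighted sum problem is thus a minimum cut problem.*

*Any $W$ that is within the factor $\alpha$ of a set of size $N/2$ satisfies $k\le|W|\le N-k$. If $W$ is efficient, it minimizes $\operatorname{cut}_{\bar H}(W)=|W|(N-|W|)-\operatorname{cut}_H(W)$ among the sets of its size. Every subset of the original vertices extends to that size by adding isolated vertices, so $W$ induces a maximum cut of $H$.*

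*For biobjective minimum cuts it is therefore NP-hard to compute an $\alpha$-approximation set of efficient solutions.*

## 6 Conclusion

For multiobjective spanning trees, the worst-case effect of elasticity depends on the penalty. Hard constraints and linear penalties both lead to NP-hard problems. The penalty defined by (4) keeps exact efficiency, limits the violation to a factor $1+\delta$, and allows exact solution in quasi-polynomial time. The table summarizes the comparison for nonnegative integer costs and fixed $p\ge2$ and $\delta$.

| Scalarization | Optimal solutions | Approximation factor | Exact solution |
|---|---|---|---|
| Weighted sum, positive weights | properly efficient | $p$ | polynomial |
| ε-constraint | weakly efficient | $1$ | NP-hard (Proposition 1) |
| Problem (1), positive weights | properly efficient | $1$ | NP-hard (Proposition 1) |
| $P^{el}_\varepsilon$ | properly efficient (Proposition 2) | $1+\delta$ (Theorem 4) | quasi-polynomial (Theorem 3) |

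The exponents are far too large for practical use, and we have not obtained polynomial time. Our proof also does not cover arbitrary matroids, because it needs the exchange systems of Section 4.
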